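# A Short Proof of the Exact Instability Radius Conditions for Single-Peak Discrete-Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kao, Khong, Hara and Lin gave phase change rate conditions under which the robust instability radius of a scalar, real rational, discrete-time plant equals its small-gain lower bound. The plant is assumed to have no poles on the unit circle and a unique peak-gain frequency. This paper proves their three theorems from two short lemmas. One counts closed-loop poles as the loop gain passes through one, and the other applies the Schwarz–Pick inequality to a pair of conjugate points. The same lemmas settle the equality case between their necessary and sufficient conditions, for one unstable pole with the peak at $0$ or $\pi$, and for two unstable poles with the peak in $(0,\pi)$.

## 1 Introduction

The robust instability radius (RIR) of an unstable plant $g$ is the infimum of the norms of the stable systems that stabilize it in feedback. It was introduced in [1] to study the persistence of oscillations, and it is a quantitative form of the strong stabilization problem [2]. A small-gain argument bounds the RIR below by $1/\|g\|$. When the bound is tight, $g$ is said to have *exact RIR*.

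The authors of [1] proposed to prove tightness by marginally stabilizing $g$ with a first-order all-pass function and then raising the gain slightly. They carried this out for a class of second-order plants. Conditions for plants of arbitrary order with a unique peak-gain frequency were obtained in [3] for continuous time, and by Kao, Khong, Hara and Lin [4] for discrete time. These conditions involve the phase change rate (PCR) at the peak.

The proof in [4], the only one we know of, has two parts. The first uses an extended Nyquist criterion, together with crossing-count and perturbation results from [3], to reduce the question to a PCR maximization problem. The recent work [5] on networks follows the same route. The second part solves that problem by an inner–outer factorization. The inner factor requires a comparison of second-order all-pass sections, and the outer factor a singular gain–phase integral. These calculations fill three appendices.

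This paper gives a self-contained proof of the exact RIR theorem [4, Theorem 2] and of its companions [4, Theorems 1 and 3]. A Rouché count and one derivative replace the first part, and the Schwarz–Pick inequality replaces the second. The main observation is that a controller must agree with $1/g$ at each unstable closed-loop pole. Applied at such a pole and its conjugate, the inequality becomes a statement about the plant alone. As the pole approaches the unit circle, this statement becomes the PCR condition.

Several ingredients are borrowed. The all-pass construction and the parity argument come from [1]. Passing to the boundary in the Schwarz–Pick inequality is Julia's classical idea, and the bound in Theorem 3 can be recognized as a two-point boundary Pick condition; see [6]. Normal families are a familiar tool in stabilization problems; see, for example, [7]. The proofs themselves invoke only textbook analysis.

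Section 2 fixes notation and Section 3 gives the pole count. The main results are proved in Section 4. They use the PCR bounds of Section 5, which does not depend on Sections 3 and 4. Section 6 gives an example and Section 7 concludes.

## 2 Notation and Terminology

Write $\mathbb D$, $\overline{\mathbb D}$ and $\mathbb T$ for the open unit disk, the closed unit disk and the unit circle. Transfer functions are scalar, real rational and proper, and $\|h\|:=\max_{\mathbb T}|h|$. A transfer function is *stable* if its poles lie in $\mathbb D$. Poles and zeros are counted with multiplicity. Where $h(e^{j\omega})\ne0$, we write $\theta_h(\omega)$ for a smooth local branch of its phase, and call $\theta_h'(\omega)$ the PCR.

For $n\ge1$, let $\mathcal U_n$ be the set of plants $g$ that have no poles on $\mathbb T$, have $n$ poles outside $\overline{\mathbb D}$, and attain $|g(e^{j\omega})|=\|g\|$ at exactly one frequency $\omega_p\in[0,\pi]$. Define

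$$
(m,\varrho):=\begin{cases}(1,\ 0), & \omega_p\in\{0,\pi\},\\[2pt] \bigl(2,\ |\sin\theta_g(\omega_p)/\sin\omega_p|\bigr), & \omega_p\in(0,\pi).\end{cases}
$$

Thus $m$ is the number of points of $\mathbb T$ at which $|g|$ peaks. The cases $m=1$ and $m=2$ contain the classes $\mathcal G_n^{0,\pi}$ and $\mathcal G_n^{\#}$ of [4], respectively. The parity interlacing property assumed there will not be needed. The RIR is

$$
\rho_*(g):=\inf\{\|f\| : f \text{ is stable and internally stabilizes } g \text{ in positive feedback}\},
$$

with $\inf\emptyset=\infty$. Replacing $(g,f)$ by $(g/\|g\|,\|g\|f)$ changes neither the loop nor the phases, so **we assume $\|g\|=1$ in all proofs**.

We work in the variable $w=1/z$ and indicate this by capital letters: $G(w):=g(1/w)$, $F(w):=f(1/w)$, and so on. We call $F$ stable when $f$ is, that is, when $F$ has no poles in $\overline{\mathbb D}$. Put $\zeta:=e^{-j\omega_p}$. If $|h(e^{j\omega})|$ has a nonzero maximum at $\omega_p$, then differentiating $\log H(e^{-j\omega})$ gives

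$$
\frac{\zeta H'(\zeta)}{H(\zeta)}=-\theta_h'(\omega_p). \tag{1}
$$

Write $G=N/D$ with coprime real polynomials. Then $D$ has $n$ zeros in $\mathbb D$ and none on $\mathbb T$. For stable $F$, the characteristic function of the loop is

$$
\chi_F:=D-NF=D\,(1-GF).
$$

Its zeros in $\overline{\mathbb D}$ are the reciprocals of the closed-loop poles with $|z|\ge1$, cancelled modes included. A zero at $w=0$ means that the loop is ill-posed. Hence $f$ *stabilizes* $g$ exactly when $\chi_F$ has no zeros in $\overline{\mathbb D}$. It *marginally stabilizes* $g$ exactly when $\chi_F$ has no zeros in $\mathbb D$ and its zeros on $\mathbb T$ are simple.

We use the following standard theorems [8].

- **Rouché.** If $A,B$ are holomorphic near $\overline{\mathbb D}$ and $|B|<|A|$ on $\mathbb T$, then $A$ and $A-B$ have equally many zeros in $\mathbb D$.
- **Montel.** A uniformly bounded sequence of holomorphic functions on $\mathbb D$ has a locally uniformly convergent subsequence.
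- **Hurwitz.** Let holomorphic functions $A_k$ converge locally uniformly on a domain to $A\not\equiv0$. Take a closed disk in the domain with no zero of $A$ on its boundary. Then $A_k$ and $A$ have equally many zeros in that disk for large $k$.
- **Schwarz–Pick.** A holomorphic map $\mathbb D\to\mathbb D$ does not increase the distance $|u-v|/|1-u\bar v|$.

Rouché's theorem gives, for stable $F$,

$$
\|GF\|<1\quad\Longrightarrow\quad \chi_F \text{ has } n \text{ zeros in } \mathbb D \text{ and none on } \mathbb T. \tag{2}
$$

In particular, $\rho_*(g)\ge1/\|g\|$.

## 3 Counting Closed-Loop Poles at the Critical Gain

The following lemma describes what becomes of the count (2) when the loop gain reaches one.

**Lemma 1.** *Let $g\in\mathcal U_n$, let $f$ be stable, and suppose that $L:=GF$ satisfies*

$$
L(\zeta)=1,\qquad |L|<1\ \text{ on } \mathbb T\setminus\{\zeta,\bar\zeta\}. \tag{3}
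$$

*Put $\lambda:=\theta_g'(\omega_p)+\theta_f'(\omega_p)$. The zeros of $\chi_F$ on $\mathbb T$ are the $m$ points of $\{\zeta,\bar\zeta\}$, and they are simple if and only if $\lambda\neq0$. Moreover:*

*(i) If $\lambda<0$, then $\chi_F$ has $n$ zeros in $\mathbb D$.*

*(ii) If $\lambda>0$, then $\chi_F$ has $n-m$ zeros in $\mathbb D$, and $\chi_{tF}$ has $n-m$ zeros in $\overline{\mathbb D}$ for all $t>1$ close to $1$.*

**Proof.** By (1), $L'(\zeta)=-\lambda/\zeta$. Together with (3) and conjugate symmetry, this gives the first assertion.

Let $\lambda\ne0$, and let $\nu$ be the number of zeros of $\chi_F$ in $\mathbb D$. By the implicit function theorem, the root $\zeta$ continues to a root $w(t)$ of $tL(w)=1$, with $w'(1)=-1/L'(\zeta)=\zeta/\lambda$. Hence

$$
|w(t)|=1+\frac{t-1}{\lambda}+O\bigl((t-1)^2\bigr).
$$

The root at $\bar\zeta$ continues as $\overline{w(t)}$. By Hurwitz's theorem, the remaining zeros in $\overline{\mathbb D}$ still number $\nu$ for $t$ near $1$. So $\chi_{tF}$ has $\nu+m$ zeros in $\overline{\mathbb D}$ if $(t-1)\lambda<0$, and $\nu$ if $(t-1)\lambda>0$. For $t<1$ this number is $n$, by (2). Both (i) and (ii) follow. ∎

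## 4 Main Results

Theorem 3 in Section 5, applied with $\theta_p=-\theta_g(\omega_p)$, supplies a stable function $f_*$ of order at most one such that

$$
|F_*|=1 \text{ on }\mathbb T,\qquad G(\zeta)F_*(\zeta)=1,\qquad \theta_{f_*}'(\omega_p)=-\varrho .
$$

Thus Lemma 1 applies to $f_*$, with $\lambda=\theta_g'(\omega_p)-\varrho$.

### 4.1 Conditions for marginal stabilization

The cases $m=1$ and $m=2$ of the next result are statements (I) and (II) of [4, Theorem 1].

**Theorem 1.** *A plant $g\in\mathcal U_n$ can be marginally stabilized by a stable $f$ with $\|f\|=1/\|g\|$ if and only if $n=m$ and $\theta_g'(\omega_p)>\varrho$.*

**Proof.** If $n=m$ and $\theta_g'(\omega_p)>\varrho$, then $f_*$ marginally stabilizes $g$ by Lemma 1.

Conversely, let a stable $f$ with $\|f\|=1$ marginally stabilize $g$. Then $|GF|<1$ on $\mathbb T\setminus\{\zeta,\bar\zeta\}$. If $G(\zeta)F(\zeta)\neq1$, then $\chi_F$ has no zeros on $\mathbb T$. Applying (2) to $tF$ and letting $t\uparrow1$ would then give $\chi_F$ exactly $n$ zeros in $\mathbb D$, a contradiction. So (3) holds, and Lemma 1 forces $\lambda>0$ and $n=m$. Since $F(\zeta)=1/G(\zeta)$, Theorem 3 gives $\theta_g'(\omega_p)>-\theta_f'(\omega_p)\ge\varrho$. ∎

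### 4.2 Conditions for exact RIR

**Theorem 2.** *Let $g\in\mathcal U_n$.*

*(a) If $n=m$ and $\theta_g'(\omega_p)>\varrho$, then $\rho_*(g)=1/\|g\|$.*

*(b) If $\rho_*(g)=1/\|g\|$, then $\theta_g'(\omega_p)\ge\varrho$.*

*(c) If $n$ is odd and $\omega_p\in(0,\pi)$, then $\rho_*(g)>1/\|g\|$.*

Parts (a) and (b) give statement (I) of [4, Theorem 2] when $n=m=1$, and statement (II) when $n=m=2$. Part (c) with $n=1$ is statement (III). The other values of $n$ cover the extensions in [4, Remarks 4 and 6].

**Proof.** (a) By Lemma 1(ii), $tf_*$ stabilizes $g$ for all $t>1$ close to $1$, and $\|tf_*\|=t$.

(b) Take stable stabilizers $\Delta_k$ with $\|\Delta_k\|\to1$. Choose real numbers $t_k\to1$ so that $F_k:=t_k\Delta_k$ has norm less than $1$. By (2), there is $a_k\in\mathbb D$ with

$$
D(a_k)=N(a_k)F_k(a_k). \tag{4}
$$

Pass to a subsequence along which $a_k\to a\in\overline{\mathbb D}$ and, by Montel's theorem, $F_k\to\Phi$ locally uniformly in $\mathbb D$. Then $\Delta_k\to\Phi$ as well.

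The function $D-N\Phi$ is not identically zero, because $|\Phi|\le1$ and $|N|<|D|$ near any point of $\mathbb T\setminus\{\zeta,\bar\zeta\}$. It is the limit of the zero-free functions $\chi_{\Delta_k}$, so it has no zeros in $\mathbb D$ by Hurwitz's theorem. Hence (4) forces $a\in\mathbb T$. It also gives $|D(a)|\le|N(a)|$, so $a\in\{\zeta,\bar\zeta\}$. Conjugating the $a_k$ if necessary, we may assume that $a=\zeta$.

Now $K:=1/G$ satisfies $|K(\zeta)|=1$, $|K|\ge1$ on $\mathbb T$, and $K(a_k)=F_k(a_k)$. Lemma 2 of Section 5 therefore applies, with $d=\theta_g'(\omega_p)$ by (1). It yields

$$
\theta_g'(\omega_p)\ge0,\qquad |\sin\theta_g(\omega_p)|\le\theta_g'(\omega_p)\,|\sin\omega_p| ,
$$

which is the claim.

(c) This is the sign argument of [1, Proposition 2]. Since $n$ is odd and $D$ is real, $D$ has an odd number of zeros in $(-1,1)$, so $D(1)D(-1)<0$. If a stable $f$ stabilizes $g$, then $\chi_F=D(1-GF)$ has constant sign on $[-1,1]$. Hence $GF>1$ at one of the points $\pm1$, and

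$$
\|f\|\,\max\{|G(1)|,|G(-1)|\}>1 .
$$

The maximum is less than $1$ and does not depend on $f$. Thus $\rho_*(g)>1$. ∎

**Remark 1.** The necessity proof in [4] starts from a stable rational function of norm exactly $1/\|g\|$ that places all closed-loop poles in $\overline{\mathbb D}$. Its existence does not follow directly from the definition of $\rho_*$ as an infimum. The proof above needs no such function, and it uses no boundary regularity of the limit $\Phi$.

Theorem 2, like its original in [4], leaves the case $\theta_g'(\omega_p)=\varrho$ undecided. A small phase lead settles it. Lead compensation was used for magnetic levitation models in [9] and [4, Section 6.1]. The following supplement is not needed for Theorems 1–3.

**Proposition 1.** *Let $g\in\mathcal U_n$ with $n=m$. Then $\rho_*(g)=1/\|g\|$ if and only if $\theta_g'(\omega_p)\ge\varrho$.*

**Proof.** By Theorem 2 we may assume that $\theta_g'(\omega_p)=\varrho$. Hermite interpolation on $\{\zeta,\bar\zeta\}$ with conjugate data gives a real polynomial $Q$ with

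$$
Q(\zeta)=0,\qquad \zeta Q'(\zeta)=-1,\qquad \zeta^2Q''(\zeta)=3 .
$$

For real $s$ we have $Q(\zeta e^{js})=-js-s^2+O(s^3)$, so $2\operatorname{Re}Q+|Q|^2=-s^2+O(s^3)$ at that point. Hence $\{\zeta,\bar\zeta\}$ has an open neighborhood $U$ in $\mathbb T$ on which, for every $\varepsilon\in(0,1]$,

$$
|1+\varepsilon Q|^2\le1+\varepsilon\bigl(2\operatorname{Re}Q+|Q|^2\bigr)\le1 .
$$

On $\mathbb T\setminus U$, $|G|$ is bounded by a constant less than $1$. So for small $\varepsilon>0$, the stable function $F_\varepsilon:=(1+\varepsilon Q)F_*$ satisfies (3), and (1) gives $\lambda=\varepsilon$. By Lemma 1(ii), $tF_\varepsilon$ stabilizes $g$ for $t>1$ close to $1$. Thus $\rho_*(g)\le1+\varepsilon\|Q\|$, and we let $\varepsilon\to0$. ∎

## 5 Phase Change Rate Maximization

### 5.1 Results

The next statement is [4, Theorem 3]. We display the sign $\pm$, which appears there only in the proof.

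**Theorem 3.** *Let $\omega_p\in[0,\pi]$ and $\theta_p\in\mathbb R$, with $\sin\theta_p=0$ if $\omega_p\in\{0,\pi\}$. Over all stable $f$ with $\|f\|=1$ and $f(e^{j\omega_p})=e^{j\theta_p}$,*

$$
\max\theta_f'(\omega_p)=\begin{cases}-|\sin\theta_p/\sin\omega_p|, & \omega_p\in(0,\pi),\\ 0, & \omega_p\in\{0,\pi\}.\end{cases}
$$

*The maximum is attained by one of the constants $\pm1$ if $\sin\theta_p=0$, and otherwise by a function $f(z)=\pm\frac{az+1}{z+a}$ with $-1<a<1$.*

Both the upper bound here and Theorem 2(b) are instances of one lemma.

**Lemma 2.** *Let $\zeta\in\mathbb T$, let $K$ be rational with $|K(\zeta)|=1$, and put $d:=\operatorname{Re}\bigl(\zeta K'(\zeta)/K(\zeta)\bigr)$. Let $a_k=r_ku_k\to\zeta$, with $0<r_k<1$ and $u_k\in\mathbb T$. Suppose that $|K(u_k)|\ge1$, and that $K(a_k)=F_k(a_k)$ for some stable real rational $F_k$ with $\|F_k\|\le1$. Then*

$$
d\ge0\qquad\text{and}\qquad|\operatorname{Im}K(\zeta)|\le d\,|\operatorname{Im}\zeta| .
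$$

### 5.2 Proof of Lemma 2

Every stable real rational $F$ with $\|F\|\le1$ satisfies

$$
|\operatorname{Im}F(w)|\le\frac{1-|F(w)|^2}{1-|w|^2}\,|\operatorname{Im}w|,\qquad w\in\mathbb D. \tag{5}
$$

This is trivial if $F$ is constant. Otherwise $F$ maps $\mathbb D$ into $\mathbb D$, and the Schwarz–Pick inequality at $w$ and $\bar w$ reads

$$
\frac{|\operatorname{Im}F(w)|}{|1-F(w)^2|}\le\frac{|\operatorname{Im}w|}{|1-w^2|}.
$$

Square, clear denominators, and use $|1-v^2|^2=(1-|v|^2)^2+4(\operatorname{Im}v)^2$ for $v=w$ and $v=F(w)$. The terms $4(\operatorname{Im}w)^2(\operatorname{Im}F(w))^2$ cancel, leaving (5).

For large $k$, put

$$
d_k:=\frac{|K(u_k)|^2-|K(r_ku_k)|^2}{1-r_k^2}\ \ge\ \frac{1-|F_k(a_k)|^2}{1-|a_k|^2}\ \ge\ 0 .
$$

By (5), $|\operatorname{Im}K(a_k)|\le d_k|\operatorname{Im}a_k|$. The mean value theorem, applied to $r\mapsto|K(ru_k)|^2$ on $[r_k,1]$, shows that $d_k\to\operatorname{Re}\bigl(\zeta K'(\zeta)\overline{K(\zeta)}\bigr)=d$. Letting $k\to\infty$ proves both inequalities. ∎

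### 5.3 Proof of Theorem 3

Apply Lemma 2 with $K=F_k=F$, $u_k=\zeta=e^{-j\omega_p}$ and any $r_k\uparrow1$. Here $K(\zeta)=e^{j\theta_p}$, and $d=-\theta_f'(\omega_p)$ by (1). This gives the upper bound.

If $\sin\theta_p=0$, the constant $e^{j\theta_p}=\pm1$ attains the bound. Otherwise $\zeta$ is not real. Let $B_a(w):=(w+a)/(1+aw)$. As $a$ runs over $[-1,1]$, the point $B_a(\zeta)$ moves continuously on $\mathbb T$ from $-1$ to $1$, so it meets one of the points $\pm e^{j\theta_p}$. Thus $F=\pm B_a$ is admissible for some sign and some $|a|<1$. By (1),

$$
-\theta_f'(\omega_p)=\frac{\zeta B_a'(\zeta)}{B_a(\zeta)}=\frac{1-a^2}{|1+a\zeta|^2}=\frac{\operatorname{Im}B_a(\zeta)}{\operatorname{Im}\zeta}=\left|\frac{\sin\theta_p}{\sin\omega_p}\right| .
$$

So $f(z)=\pm B_a(1/z)=\pm\frac{az+1}{z+a}$ attains the bound. ∎

## 6 An Example

The equality case does occur. Let

$$
g(z)=\frac{z}{(z-2)(z-\frac12)},\qquad\text{so that}\qquad g(e^{j\omega})=\frac1{2\cos\omega-\frac52}.
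$$

Here $n=m=1$, $\omega_p=0$, $\|g\|=2$ and $\theta_g'(0)=0$. By Theorem 1, no stable function of norm $1/2$ marginally stabilizes $g$. Nevertheless $\rho_*(g)=1/2$, by Proposition 1.

This can be checked directly. For $0<r<1$, the stable controller $f_r(z)=2r-\frac52+(1-r^2)z^{-1}$ gives the closed-loop characteristic polynomial $z(z-r)^2$, and $\|f_r\|\to1/2$ as $r\uparrow1$.

## 7 Conclusions

For scalar real rational plants with no poles on the unit circle and a unique peak-gain frequency, the three theorems of [4] follow from a pole count and the Schwarz–Pick inequality at conjugate points. When the number of unstable poles equals the number of peak points on the circle, exact RIR is equivalent to the non-strict inequality $\theta_g'(\omega_p)\ge\varrho$. With more unstable poles the inequality remains necessary, and we make no claim of sufficiency.
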